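# Echoes in an Unknown Basis: Provably Learning Implicit ReLU Networks under Every Input Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies learning ReLU networks whose neurons feed back into one another, such as implicit deep models and linear complementarity systems. The hidden state solves $h=\sigma(Bh+Wx)$, and we observe only a noisy mixture $Ch+Dx+\xi$, with all four matrices unknown. Published polynomial-time methods for recovering mixed neurons treat a single feedforward layer and need Gaussian or symmetric inputs.

We show that neither restriction is necessary. Suppose that $\|B\|_\infty\le\beta<1$, a standard well-posedness condition for implicit models, and that $C$ has full column rank. For every fixed $\beta$, we learn to predict the network in polynomial time under every input distribution, and even on adaptively chosen inputs. The noise may be any independent additive noise with known moments. Our algorithm forecasts low-degree moments of the response without identifying any neuron. A new moment inequality shows that, if these forecasts are calibrated, each neuron amplifies the forecast error by a factor arbitrarily close to one. We also show that contraction cannot be weakened to uniqueness of the equilibrium: if local pseudorandom generators exist, negative feedback through a single neuron makes learning intractable.

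## 1 Introduction

We consider forecasting the response of a system of $k$ interacting ReLU neurons,

$$h=\sigma(Bh+Wx),\qquad f(x)=Ch+Dx,\qquad y=f(x)+\xi, \tag{1}$$

where $\sigma(u)=\max(u,0)$ acts coordinatewise. This is the implicit model of El Ghaoui et al. (2021). It also describes linear complementarity systems, in which $h$ is a vector of contact forces and $y$ is the next state (Jin et al. 2022).

Some condition on $C$ is needed, since scalar-output networks are hard to learn even when $B=0$ (Daniely and Vardi 2021). Following Ge et al. (2019) and Bakshi, Jayaram, and Woodruff (2019), we assume that $C$ has full column rank. We ask whether (1) can then be learned efficiently with no assumption on the input distribution. There are two challenges.

**1. Unknown mixing.** If $C$ and $D$ were known, we could read off a noisy label for each neuron. Moment methods recover the mixing from identities that hold for Gaussian or symmetric inputs. For general inputs these identities fail, and the neurons need not even be identifiable.

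**2. Feedback.** A network with cycles has no first layer from which to start. The error at a neuron returns to its own input, so the analysis cannot afford to lose more than a factor $1/\beta$ per neuron.

**Our approach & contributions.** We separate the task into a forecasting problem that makes no reference to the network and an inequality about one neuron.

- We give an algorithm whose average squared prediction error falls below $\varepsilon$ in time polynomial in the dimensions, the norm bounds, the noise level and $1/\varepsilon$, for every fixed $\beta<1$ (Prop. 4.2). It is improper, and it works online.
- We prove a moment inequality (Lemma 4.3) that loses only a factor $q^{O(1/q)}$ per neuron in an $L^q$ norm. Taking $q$ to be a large constant lets the contraction absorb this loss.
- We show that networks which are only required to have a unique equilibrium are hard to learn, even with an invertible, polynomially conditioned $C$ and no noise (Prop. 4.4).

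## 2 Related work and comparison

*Feedforward networks.* The closest results concern $B=0$ and $D=0$. Ge et al. (2019) recover the weights under nondegenerate symmetric inputs. Bakshi et al. (2019) do so under Gaussian inputs, and they fit $n$ arbitrary noiseless examples in time $n^{O(k)}$ when the label matrix has rank $k$. Wang et al. (2022) use convex programs for structured two-layer residual units. For deeper networks with Gaussian inputs, the algorithm of Chen, Klivans, and Meka (2021) takes time exponential in the number of neurons.

*Networks with feedback.* El Ghaoui et al. (2021) and Winston and Kolter (2020) give well-posedness conditions and training methods. Kawaguchi (2021) proves convergence for linear equilibrium models. Jin et al. (2022) identify complementarity systems by minimizing a nonconvex loss. We know of no published polynomial-time, distribution-free guarantee for (1) with cycles and an unknown readout.

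*Calibration and relaxations.* Our forecaster is assembled from known ideas. It is a form of defensive forecasting (Vovk, Takemura, and Shafer 2005; Foster and Hart 2021), and it achieves low-degree calibration in the sense of Gopalan et al. (2022). Its inner loop solves an expected variational inequality (Zhang et al. 2025) by online gradient descent (Zinkevich 2003). Farina and Perdomo (2026) use such inequalities for calibrated generation. We use pseudo-expectations from the sum-of-squares hierarchy (Parrilo 2000; Lasserre 2001). Encoding a ReLU by a quadratic equation is familiar from network verification (Raghunathan, Steinhardt, and Liang 2018).

**Remark:** *(i) What is new.* Our contributions are Lemma 4.3, the resulting reduction from learning (1) to calibration, and the hardness construction. *(ii) Comparison to parameter recovery.* Ge et al. and Bakshi et al. output weights and do not need the noise moments. We output a predictor and do need them. In exchange, we allow feedback, biases, more neurons than inputs, and arbitrary input sequences.

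## 3 Problem definition

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of a weight matrix. $\|B\|_\infty$ is the largest absolute row sum, $C^+$ is the pseudoinverse, and $z_+=\max(z,0)$.

A *degree-$\ell$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\ell$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le\ell/2$. It satisfies the Cauchy–Schwarz inequality for polynomials of degree at most $\ell/2$.

**The forecasting problem.** In round $t=1,\dots,n$, the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R^m$, and then sees $y_t=f(x_t)+\xi_t$. The input $x_t$ may depend arbitrarily on the past. Biases are represented by a constant coordinate of $x$.

**Model Assumptions.**

- *(A.1)* $\|B\|_\infty\le\beta$ for a known $\beta<1$. Thus (1) has a unique solution.
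- *(A.2)* $C\in\mathbb R^{m\times k}$ has rank $k$, and $\|W\|,\|C\|,\|C^+\|,\|D\|\le\Lambda$, where $\Lambda\ge1$.
- *(A.3)* $\|x_t\|\le1$ and $\|f(x_t)\|\le1$.
- *(A.4)* The $\xi_t$ have a common law, and $\xi_t$ is independent of $(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$. Its moments up to order $\ell$ are known, and $\mathbb E\|\xi_t\|^{2\ell}\le\tau^{2\ell}$.

Here $s\ge2$ is the smallest even integer with $40s^4\beta^{3s-1}\le1$, and

$$q=3s-1,\qquad r=3s-4,\qquad \ell=6s.$$

We have $s=O\big(\frac1{1-\beta}\log\frac2{1-\beta}\big)$, and $s=2$ when $\beta\le1/4$. The symbol $c_s$ denotes a constant that depends only on $s$ and may change between occurrences.

Noiseless labels and Gaussian noise of known covariance satisfy (A.4). App. A discusses the assumptions and the models they cover.

## 4 Our algorithm

Sec. 4.1 describes the forecaster, and Sec. 4.2 explains why it learns the network. Sec. 4.3 gives the hardness result. The proofs are in Apps. B–D.

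### 4.1 Forecasting moments without knowing the network

Let $v(x,y)=(1,x,y)/\sqrt3$ and $\phi(x,y)=v(x,y)^{\otimes\ell}$. For a fixed input $x$, a *forecast* is an element of the convex set

$$K(x)=\big\{\tilde{\mathbb E}\,\phi(x,y'):\ \tilde{\mathbb E}\text{ is a degree-}\ell\text{ pseudo-expectation in }y',\ \ \tilde{\mathbb E}\|v(x,y')\|^\ell\le1\big\}.$$

A forecast determines its pseudo-expectation. The set $K(x)$ contains $\phi(x,y)$ whenever $\|x\|,\|y\|\le1$. Using the noise moments, we can turn $(x_t,y_t)$ into an unbiased estimate $\hat\phi_t$ of $\phi(x_t,f(x_t))$ (App. B).

> **Algorithm 1: Moment-Forecast**
>
> Set $R_0=0$. For $t=1,\dots,n$:
>
> 1. Let $\rho_t=\max(1,\|R_{t-1}\|)$, $\eta_t=1/(\rho_t\sqrt n)$ and $M_{t,1}=\phi(x_t,0)$.
> 2. For $i=1,\dots,n$, let $G_{t,i}=R_{t-1}(M_{t,i},M_{t,i},M_{t,i},\cdot)$. Compute $M_{t,i+1}\in K(x_t)$ within distance $1/n$ of the projection of $M_{t,i}+\eta_tG_{t,i}$ onto $K(x_t)$.
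> 3. Predict $\hat y_t=\frac1n\sum_{i\le n}\tilde{\mathbb E}_{t,i}[y']$, where $\tilde{\mathbb E}_{t,i}$ corresponds to $M_{t,i}$.
> 4. Observe $y_t$ and set $R_t=R_{t-1}+\frac1n\sum_{i\le n}M_{t,i}^{\otimes3}\otimes(\hat\phi_t-M_{t,i})$.

Let $\bar{\mathbb E}$ denote expectation over the data and over a uniformly random pair $(t,i)\in[n]^2$. Under $\bar{\mathbb E}$ we write $x$, $M$ and $\tilde{\mathbb E}$ for $x_t$, $M_{t,i}$ and $\tilde{\mathbb E}_{t,i}$.

**Proposition 4.1.** *Under (A.3) and (A.4), for any function $f$,*

$$\Big\|\bar{\mathbb E}\big[M^{\otimes3}\otimes(\phi(x,f(x))-M)\big]\Big\|\le\kappa,\qquad\text{where }\kappa=\frac{c_s(1+\tau)^\ell}{\sqrt n}.$$

*Each round takes $c_s(d+m)^{O(s)}\,\mathrm{poly}(n)$ arithmetic operations.*

### 4.2 Learning the network provably

Our main result is that this calibration property forces accurate predictions.

**Proposition 4.2.** *Under (A.1)–(A.4), Algorithm 1 satisfies*

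$$\frac1n\sum_{t\le n}\mathbb E\|\hat y_t-f(x_t)\|^2\le c_s\,m\,\Lambda^6(1+\tau)^3\,n^{-1/(2q)}.$$

*If the inputs are i.i.d. from any distribution, we also obtain a predictor $\hat f$ whose expected squared error on a fresh input satisfies the same bound. For fixed $\beta$, error $\varepsilon$ is therefore attained with training and evaluation time polynomial in $d,m,\Lambda,\tau$ and $1/\varepsilon$.*

To explain the proof, consider one neuron with pre-activation $u$. Its activation $a=\sigma(u)$ and slack $b=\sigma(-u)$ satisfy

$$u=a-b,\qquad ab=0,\qquad a,b\ge0.$$

By (A.2), both $a$ and $b$ are unknown linear functions of $(x,f(x))$. Applying the same functions to $(x,y')$ gives forecast variables $a'$, $b'$ and $u'=a'-b'$. Calibration approximately enforces the equation $a'b'=0$. It does not directly enforce $a',b'\ge0$, so the forecast may put the neuron on the wrong branch.

*A toy example.* Suppose that forecasts were actual distributions with $a'b'=0$ at every neuron. Checking the four branch combinations gives

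$$|a'-a|\le|u'-u|+(b-b').$$

Calibration makes the last term vanish on average. No neuron would then increase the $L^1$ error, and (A.1) would force that error to zero.

This argument is unavailable to us, because a pseudo-expectation assigns no value to $|u'-u|$. We instead measure errors by even moments within a forecast, and by an $L^q$ norm across forecasts. The following lemma replaces the toy inequality.

**Lemma 4.3.** *Let $a,b\ge0$ with $ab=0$, and let $\nu$ be a finitely supported distribution on $\{(a',b')\in\mathbb R^2:a'b'=0\}$. Put $u=a-b$, $u'=a'-b'$, $\bar a_i=\mathbb E_\nu[a'^{\,i}]$, $\bar b_i=\mathbb E_\nu[b'^{\,i}]$, and*

$$\alpha=\big(\mathbb E_\nu(a'-a)^s\big)^{1/s},\qquad\gamma=\big(\mathbb E_\nu(u'-u)^s\big)^{1/s},$$

$$T=\bar b_1^{\,2}\big(b\,\bar a_r-\bar b_1a^r\big)+\bar a_{s-1}^{\,2}\big(a^{s-1}\bar b_2-\bar a_{s-1}b^2\big).$$

*Then $\alpha^q\le20s^4\gamma^q+16s^4\,T$.*

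The term $T$ is designed to vanish on average under calibration, since

$$T=\bar b_1^{\,2}\bar a_r(b-\bar b_1)-\bar b_1^{\,3}(a^r-\bar a_r)+\bar a_{s-1}^{\,2}\bar b_2(a^{s-1}-\bar a_{s-1})-\bar a_{s-1}^{\,3}(b^2-\bar b_2). \tag{2}$$

Each summand is a product of three forecast moments and one moment error, which is what Prop. 4.1 controls. A neuron therefore amplifies the $L^q$ error by at most $(20s^4)^{1/q}$, up to a vanishing additive term. Our choice of $s$ makes this factor smaller than $1/\beta$.

### 4.3 A unique equilibrium is not enough

Call a network *well-posed* if $h=\sigma(Bh+w)$ has exactly one solution for every $w\in\mathbb R^k$. We use the following assumption, stated as in Daniely and Vardi (2021).

**Local PRG assumption.** For every constant $c>1$, there are a constant $L$ and a predicate $P:\{0,1\}^L\to\{0,1\}$ with the following property. Draw a uniform seed $z\in\{0,1\}^N$ and $N^c$ independent uniform ordered $L$-tuples of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $P(z_{i_1},\dots,z_{i_L})$ from independent uniform bits with advantage above $1/3$.

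**Proposition 4.4.** *Under this assumption, no algorithm learns all well-posed networks satisfying (A.2) and (A.3) to expected squared error $\varepsilon$ from noiseless i.i.d. examples, with training and evaluation time polynomial in $d,m,\Lambda,\|B\|_\infty$ and $1/\varepsilon$. This holds even if all cycles pass through one neuron.*

The network guesses the label with one neuron, checks the guess with a tree of neurons, and corrects it by negative feedback. At equilibrium, every activation is a linear function of quantities computable from the input and the label. An invertible readout can therefore reveal nothing beyond the label.

## 5 Conclusion

Implicit ReLU networks with a fixed $\ell_\infty$ contraction factor and a full-column-rank readout are learnable in polynomial time under every input distribution. Under the local PRG assumption, the rank condition cannot be dropped, and contraction cannot be replaced by well-posedness. We do not resolve whether the exponent can be made independent of $\beta$, whether the noise moments can be unknown, or whether contraction in the spectral norm suffices.

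## A Additional notes on problem definition

**Normalization.** The map $f$ is positively homogeneous. If inputs and noiseless outputs are bounded by a known constant, dividing each example by it gives (A.3) for the same network.

**Complementarity systems.** Suppose that $h\ge0$, $Fh+Jx\ge0$ and $h^{\mathrm T}(Fh+Jx)=0$. Let $F_0$ be the diagonal part of $F$, assumed positive. These conditions are equivalent to

$$h=\sigma\big((I-F_0^{-1}F)h-F_0^{-1}Jx\big).$$

Thus (A.1) holds when $\sum_{i\ne j}|F_{ji}|\le\beta F_{jj}$ for all $j$. Because inputs may be adaptive, Prop. 4.2 applies to a single bounded trajectory of such a system under any controller.

**Weighted contraction.** Suppose that $|B|p\le\beta p$ entrywise for a vector $p$ with $\min_jp_j=1$. Replacing $h_j$ by $h_j/p_j$ gives (A.1) and multiplies $\Lambda$ by at most $\max_jp_j$. For a feedforward network with absolute row sums at most $b_0\ge1$, we may take $\beta=1/4$ and $p_j=(4b_0)^{\mathrm{layer}(j)-1}$. The running time is then polynomial for constant $b_0$ and logarithmic depth.

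## B Calibration: proof for Prop. 4.1

Viewed as a square matrix, $M\in K(x)$ equals $\tilde{\mathbb E}[v^{\otimes\ell/2}(v^{\otimes\ell/2})^{\mathrm T}]$. This matrix is positive semidefinite with trace at most one, so $\|M\|\le1$. Let $\mathcal F_t$ be the history up to and including $x_t$, and let $\phi_t=\phi(x_t,f(x_t))\in K(x_t)$.

**Step 1. Removing the noise.** Write $\hat v=v(x_t,y_t)=v(x_t,f(x_t))+\xi'$, where $\xi'=(0,0,\xi_t)/\sqrt3$. Define $P_0=1$ and

$$P_j=\hat v^{\otimes j}-\sum_{i=1}^j\binom ji\,\mathrm{Sym}\big(\mathbb E[\xi'^{\otimes i}]\otimes P_{j-i}\big),$$

where $\mathrm{Sym}$ denotes symmetrization. The binomial expansion and induction give $\mathbb E[P_j\mid\mathcal F_t]=v(x_t,f(x_t))^{\otimes j}$.

For $i,j\le\ell$, we have $(\mathbb E\|\hat v\|^{2j})^{1/2}\le(1+\tau)^j$ and $\|\mathbb E\xi'^{\otimes i}\|\le\tau^i$. Induction therefore gives $(\mathbb E\|P_j\|^2)^{1/2}\le c_s(1+\tau)^j$. Set $\hat\phi_t=P_\ell$. The increment $Z_t=R_t-R_{t-1}$ then satisfies $\mathbb E\|Z_t\|^2\le V^2$, where $V=c_s(1+\tau)^\ell\ge1$.

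**Step 2. The inner loop.** We have $\|G_{t,i}\|\le\rho_t$. Exact projection onto $K(x_t)$ does not increase the distance to $\phi_t$. The approximation adds at most $4/n$ to the squared distance, because $K(x_t)$ has diameter at most two. Hence

$$\|M_{t,i+1}-\phi_t\|^2\le\|M_{t,i}-\phi_t\|^2-2\eta_t\langle G_{t,i},\phi_t-M_{t,i}\rangle+\frac5n.$$

Summing over $i$ gives

$$\mathbb E[\langle R_{t-1},Z_t\rangle\mid\mathcal F_t]=\frac1n\sum_{i\le n}\langle G_{t,i},\phi_t-M_{t,i}\rangle\le\frac{9\rho_t}{2\sqrt n}.$$

**Step 3. The outer loop.** Let $\Psi=\max_{t\le n}\mathbb E\|R_t\|^2$. Expanding $\|R_{t-1}+Z_t\|^2$ and summing over rounds gives

$$\Psi\le9\sqrt n\,(1+\sqrt\Psi)+nV^2.$$

Thus $w=\sqrt\Psi/(V\sqrt n)$ satisfies $w^2\le10+9w$, so $w\le10$. The tensor in Prop. 4.1 equals $\mathbb E[R_n]/n$, whose norm is at most $10V/\sqrt n$.

**Step 4. Running time.** All tensors have at most $(1+d+m)^{4\ell}$ entries. In the coordinates given by the nonconstant moments of $y'$, the set $K(x)$ is a bounded spectrahedron. It contains the moment vectors of the points $\iota/\ell$, where $\iota\in\mathbb Z_{\ge0}^m$ and $\sum_j\iota_j\le\ell$. A polynomial of degree at most $\ell$ is determined by its values at these points. Their moment vectors therefore span a full-dimensional rational simplex inside $K(x)$.

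The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) thus finds, in polynomial time, a feasible point whose squared distance to a given target is within $n^{-2}$ of the minimum. Such a point is within $1/n$ of the projection. ∎

## C From calibration to prediction

### C.1 Proof of Lemma 4.3

We prove two statements:

- **(i)** $T\ge-\gamma^q$.
- **(ii)** If $\alpha^s>4\gamma^s$, then $T\ge\alpha^q/(16s^4)$.

These imply the lemma. Statement (ii) covers the case $\alpha^s>4\gamma^s$. Otherwise $\alpha^q\le64\gamma^q\le4s^4\gamma^q$, which is at most $20s^4\gamma^q+16s^4T$ by (i). Recall that $s$ and $r$ are even and that $r\ge s$.

**Case 1: $b=0$.** Here $u=a$ and

$$T=-\bar b_1^{\,3}a^r+\bar a_{s-1}^{\,2}a^{s-1}\bar b_2.$$

The second term is nonnegative.

*Proof of (i).* If $b'>0$, then $a'=0$ and $|u'-u|=a+b'$. Hence $b'_+a^i\le|u'-u|^{i+1}$, and so $(\bar b_1)_+a^i\le\gamma^{i+1}$ for $0\le i\le s-1$. Multiplying these bounds for $i=s-1,\ s-1,\ s-2$ gives $(\bar b_1)_+^3a^r\le\gamma^q$.

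*Proof of (ii).* Whenever $a'b'=0$,

$$(a'-a)^s-(u'-u)^s\le-sa^{s-1}b',\qquad(a'-a)^s-2(u'-u)^s\le s^2a^{s-2}b'^{\,2}.$$

Both inequalities are immediate if $b'=0$. If $a'=0$, the first is the convexity bound $(a+b')^s\ge a^s+sa^{s-1}b'$. The second follows from that bound and $a^{s-2}(a+sb')^2\ge0$. Taking expectations and using $\alpha^s>4\gamma^s$ gives

$$-\bar b_1a^{s-1}\ge\frac{\alpha^s}{2s},\qquad a^{s-2}\bar b_2\ge\frac{\alpha^s}{2s^2}.$$

In particular $a>0$, and the first term of $T$ satisfies

$$-\bar b_1^{\,3}a^r=\frac{(-\bar b_1a^{s-1})^3}{a}\ge\frac{\alpha^{3s}}{8s^3a}>0.$$

This proves (ii) when $a\le2s\alpha$. When $a>2s\alpha$, expanding $a'^{\,s-1}$ around $a$ gives

$$|\bar a_{s-1}-a^{s-1}|\le(a+\alpha)^{s-1}-a^{s-1}\le(e^{1/2}-1)\,a^{s-1}.$$

Hence $\bar a_{s-1}\ge a^{s-1}/3$. The second term of $T$ is then at least

$$\frac19\,a^{2s-1}\cdot a^{s-2}\bar b_2\ge\frac{\alpha^q}{18s^2}\ge\frac{\alpha^q}{16s^4}.$$

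**Case 2: $a=0$.** Here $u=-b$ and

$$T=\bar b_1^{\,2}\,b\,\bar a_r-\bar a_{s-1}^{\,3}b^2.$$

The first term is nonnegative.

*Proof of (i).* If $a'>0$, then $b'=0$ and $u'-u=a'+b$. Since $s-1$ is odd, we obtain $(\bar a_{s-1})_+\le\gamma^{s-1}$ and $(\bar a_{s-1})_+b\le\gamma^s$. Therefore $(\bar a_{s-1})_+^3b^2\le\gamma^q$.

*Proof of (ii).* Whenever $a'b'=0$,

$$a'^{\,s}-(u'-u)^s\le-s\,b\,a'^{\,s-1}.$$

This is immediate if $a'=0$, and it follows from convexity if $b'=0$. Taking expectations gives $-b\,\bar a_{s-1}\ge\alpha^s/(2s)$. Thus $b>0$, and the second term of $T$ satisfies

$$-\bar a_{s-1}^{\,3}b^2=\frac{(-b\,\bar a_{s-1})^3}{b}\ge\frac{\alpha^{3s}}{8s^3b}>0.$$

This proves (ii) when $b\le2s\alpha$. When $b>2s\alpha\ge4\alpha$, the identity $b'-b=(a'-a)-(u'-u)$ gives $|\bar b_1-b|\le\alpha+\gamma\le b/2$. Jensen's inequality gives $\bar a_r\ge\alpha^r$. The first term of $T$ is then at least $b^3\alpha^r/4\ge\alpha^q$. ∎

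### C.2 Building blocks related to pseudo-expectations

**Lemma C.1.** *For a degree-$\ell$ pseudo-expectation, $\|X\|_s=(\tilde{\mathbb E}X^s)^{1/s}$ is a seminorm on affine forms, and $|\tilde{\mathbb E}X|\le\|X\|_s$.*

*Proof.* Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. For $0<\theta<1$, the binary form

$$\theta^{1-s}X^s+(1-\theta)^{1-s}Y^s-(X+Y)^s$$

is nonnegative by convexity. Applying $\tilde{\mathbb E}$ and taking the infimum over $\theta$ gives the triangle inequality. For the last claim, apply $\tilde{\mathbb E}$ to the nonnegative polynomial $X^s-c^s-sc^{s-1}(X-c)$ with $c=\tilde{\mathbb E}X$. ∎

**Lemma C.2.** *Let $\tilde{\mathbb E}$ be a degree-$\ell$ pseudo-expectation in $(a',b')$ whose monomial moments are at most $3^{\ell/2}$ in absolute value. Let $a,b\in[0,1]$ with $ab=0$. Define $\alpha,\gamma,T$ as in Lemma 4.3 with $\tilde{\mathbb E}$ in place of $\mathbb E_\nu$, and let $\zeta=\tilde{\mathbb E}(a'b')^2$. Then*

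$$\alpha^q\le20s^4\gamma^q+16s^4\,T+c_s\sqrt\zeta.$$

*Proof.* Consider vectors of moments of degree at most $r$. Those of finitely supported distributions on $\{a'b'=0\}$ form a convex set. Let $\Delta$ be the distance from the moment vector of $\tilde{\mathbb E}$ to this set. The point mass at the origin shows that $\Delta\le c_s$. We claim that $\Delta\le c_s\sqrt\zeta$.

Suppose that $\Delta>0$. By separation, there is a polynomial $P$ of degree at most $r$, with unit coefficient vector, such that $Q=P-\tilde{\mathbb E}P-\Delta$ is nonnegative on both axes. The coefficients of $Q$ are bounded by $c_s$, and $\tilde{\mathbb E}Q=-\Delta$.

Write $Q(a',0)=|F_1(a')|^2$ and $Q(0,b')=|F_2(b')|^2$, where $F_1,F_2$ are complex polynomials of degree at most $r/2$. They are bounded by $c_s$ on $[-1,1]$, so their coefficients are bounded by $c_s$. Since $|F_1(0)|=|F_2(0)|$, we may multiply $F_2$ by a unit complex number so that $F_1(0)=F_2(0)$.

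Let $F=F_1(a')+F_2(b')-F_1(0)$. Then $Q-|F|^2$ vanishes on both axes, so

$$Q=|F|^2+a'b'S$$

for a real polynomial $S$ of degree at most $r-2$ with coefficients bounded by $c_s$. As $|F|^2$ is a sum of two real squares,

$$\Delta\le|\tilde{\mathbb E}[a'b'S]|\le\sqrt{\zeta\,\tilde{\mathbb E}S^2}\le c_s\sqrt\zeta.$$

The quantities $\alpha^q$, $\gamma^q$ and $T$ depend only on moments of degree at most $r$. They are $c_s$-Lipschitz in these moments on the bounded range considered here, because $T$ is a polynomial and $q/s\ge1$. Apply Lemma 4.3 to distributions whose distance from the moment vector of $\tilde{\mathbb E}$ tends to $\Delta$. ∎

### C.3 Proof for Prop. 4.2

The proof has four steps.

**Step 1. Neurons are linear forms.** Append to $C$ an orthonormal basis of the orthogonal complement of its range, and pad $B$ and $W$ with zeros. The added neurons are identically zero, so $f$, (A.1) and (A.2) are preserved. We may thus assume that $k=m$.

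Let $\Gamma=7\Lambda^2$ and define

$$a'=\Gamma^{-1}C^{-1}(y'-Dx),\qquad u'=Ba'+\Gamma^{-1}Wx,\qquad b'=a'-u'.$$

Let $a,u,b\in\mathbb R^m$ be the values of these vectors at $y'=f(x)$. Then $a=h/\Gamma=\sigma(u)$ and $b=\sigma(-u)$.

As linear forms in $v(x,y')$, each $a'_j$ and $b'_j$ has coefficient norm at most $\sqrt3\,(2\sqrt2+1)\Lambda^2/\Gamma\le1$. Hence $a_j,b_j\in[0,1]$. Moreover, every monomial $\pi$ of degree at most $\ell$ satisfies

$$\pi(a'_j,b'_j)=\langle\Theta_{\pi,j},\phi(x,y')\rangle$$

for a fixed tensor with $\|\Theta_{\pi,j}\|\le3^{\ell/2}$. Since $\|M\|\le1$, Lemma C.2 applies to each neuron $j$ and each forecast. Denote the resulting quantities by $\alpha_j,\gamma_j,T_j,\zeta_j$.

**Step 2. The correction terms are small.** Write $\bar\pi=\tilde{\mathbb E}\pi(a'_j,b'_j)$. Pairing the tensor of Prop. 4.1 with $\Theta_{\pi_1,j}\otimes\dots\otimes\Theta_{\pi_4,j}$ gives

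$$\Big|\bar{\mathbb E}\big[\bar\pi_1\bar\pi_2\bar\pi_3\,(\pi_4(a_j,b_j)-\bar\pi_4)\big]\Big|\le9^\ell\kappa.$$

By (2), we obtain $|\bar{\mathbb E}T_j|\le4\cdot9^\ell\kappa$. Taking $\pi_1=\pi_2=\pi_3=1$ and $\pi_4(a,b)=(ab)^2$ gives $\bar{\mathbb E}\zeta_j\le9^\ell\kappa$. Lemma C.2 and Jensen's inequality now yield

$$\bar{\mathbb E}\alpha_j^q\le20s^4\,\bar{\mathbb E}\gamma_j^q+c_s(\kappa+\sqrt\kappa). \tag{3}$$

**Step 3. Closing the loop.** Since $u'-u=B(a'-a)$, Lemma C.1 gives $\gamma_j\le\sum_{j'}|B_{jj'}|\,\alpha_{j'}$ for every forecast. Let $\mathcal E=\max_j\bar{\mathbb E}\alpha_j^q$, which is at most $c_s$. Minkowski's inequality and (A.1) give $\bar{\mathbb E}\gamma_j^q\le\beta^q\mathcal E$.

Because $20s^4\beta^q\le1/2$, inequality (3) implies

$$\mathcal E\le\tfrac12\mathcal E+c_s(\kappa+\sqrt\kappa).$$

Using the bound $\mathcal E\le c_s$ when $\kappa>1$, we conclude that $\mathcal E\le c_s\sqrt\kappa$.

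**Step 4. Bounding the prediction error.** We have $\tilde{\mathbb E}y'-f(x)=\Gamma C\,\tilde{\mathbb E}(a'-a)$. By convexity and Lemma C.1,

$$\frac1n\sum_{t\le n}\mathbb E\|\hat y_t-f(x_t)\|^2\le\Gamma^2\Lambda^2\sum_j\bar{\mathbb E}\alpha_j^2\le49\Lambda^6m\,\mathcal E^{2/q}\le c_s\,m\,\Lambda^6\kappa^{1/q}.$$

Substituting $\kappa$ and using $\ell/q\le3$ proves the online bound.

For i.i.d. inputs, let $\hat y_t(x)$ be the prediction that round $t$ would make on input $x$. This function depends only on $R_{t-1}$, which is independent of $x_t$. By convexity, $\hat f(x)=\frac1n\sum_t\hat y_t(x)$ satisfies the same bound on a fresh input. It can be evaluated from the stored tensors $R_0,\dots,R_{n-1}$. ∎

## D Hardness: proof for Prop. 4.4

Fix $L$, $P$ and a seed $z$. Following Daniely and Vardi (2021), we turn tuples into examples. Encode $(i_1,\dots,i_L)$ by the concatenation $e\in\{0,1\}^{LN}$ of its one-hot vectors, and let $x=(1,e)$. Each bit $c_l=z_{i_l}$ is a linear function of $e$. Let $\omega=P(c_1,\dots,c_L)$.

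For a binary string $p$ of length at most $L$, define

$$\mu_p=2\,\#\{l\le|p|:p_l\ne c_l\}-1.$$

This is a linear function of $x$, and $-1\le\mu_p<2L$ on encoded tuples.

**Step 1. The network.** There is one neuron $g$, and one neuron $h_p$ for each string $p$. We also define linear combinations $o_p$ of neurons and inputs, as follows.

- If $|p|=L$ and $P(p)=0$, let $h_p=\sigma(\mu_p+2L(g-1))$ and $o_p=h_p$.
- If $|p|=L$ and $P(p)=1$, let $h_p=\sigma(2Lg-\mu_p)$ and $o_p=2Lg-h_p$.
- If $|p|=l-1<L$, let $h_p=\sigma(o_{p1}-o_{p0}+4c_l-2)$ and $o_p=o_{p0}+h_p-2c_l$.

Close the loop with $g=\sigma(-o_\emptyset)$. Finally, add neurons $\psi_i=\sigma(g+e_i-1)$ for $i\le LN$. Every cycle passes through $g$.

**Step 2. The network is well-posed.** Replace the input contribution to each pre-activation by an arbitrary constant. The value of $g$ determines all other neurons.

Up to additive constants, a leaf value $o_p$ has the form $\sigma(2Lg+\mathrm{const})$ or $\min(2Lg,\mathrm{const})$. An internal value has the form $\max(o_{p0},o_{p1}+\mathrm{const})$. Hence $o_\emptyset$ is continuous and nondecreasing in $g$. The equation $g=\sigma(\mathrm{const}-o_\emptyset(g))$ therefore has exactly one solution.

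**Step 3. The equilibrium.** We check that $g=\omega$ gives $o_p=\omega\mu_p$ for every $p$.

A leaf with $P(p)\ne\omega$ differs from $(c_1,\dots,c_L)$, so it has $\mu_p\ge1$. It follows that $h_p=\omega\mu_p$ at leaves with $P(p)=0$, and $h_p=\omega(2L-\mu_p)$ at leaves with $P(p)=1$. In both cases $o_p=\omega\mu_p$.

At an internal node, $\mu_{p0}=\mu_p+2c_l$ and $\mu_{p1}=\mu_p+2(1-c_l)$. By induction,

$$h_p=\sigma\big((1-\omega)(4c_l-2)\big)=2c_l(1-\omega),\qquad o_p=\omega\mu_p.$$

Thus $o_\emptyset=-\omega$, which confirms $g=\omega$. We also have $\psi=\omega e$.

**Step 4. The readout.** By Step 3, there are matrices $E_1,E_2$, depending on $z$, such that $(h_p)_p=E_1(g,\psi)+E_2x$ on every encoded tuple. Define

$$f(x)=\big(g,\ \psi,\ (h_p)_p-E_1(g,\psi)-E_2x\big).$$

The readout matrix is $C=\begin{pmatrix}I&0\\-E_1&I\end{pmatrix}$, and its inverse is obtained by changing the sign of $E_1$. All matrices have $O_L(N)$ rows and columns and entries of size $O_L(1)$. Hence $d$, $m$, $\Lambda$ and $\|B\|_\infty$ are $O_L(N)$.

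On encoded tuples, $f(x)=(\omega,\omega e,0)$. This can be computed from the tuple and its bit without knowing $z$. Dividing $x$ and $f(x)$ by $L+1$ gives (A.3).

**Step 5. The distinguisher.** Suppose that a learner as in the proposition exists, and set $\varepsilon=1/(40(L+1)^2)$. On these networks its training and evaluation take time $O_L(N^{c_0})$, where $c_0\ge1$ does not depend on $L$. Apply the assumption with $c=c_0+1$.

Given a challenge, form examples as in Step 4 and train the learner, holding out the last tuple. Predict the last bit by multiplying the first output coordinate by $L+1$ and rounding to $\{0,1\}$. If the time bound is exceeded, predict $0$. Accept when the prediction equals the challenge bit.

For pseudorandom bits, Markov's inequality bounds the probability of a wrong prediction by $4(L+1)^2\varepsilon=1/10$. For uniform bits, the acceptance probability is $1/2$. The advantage is at least $2/5>1/3$, which contradicts the assumption. ∎
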